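# The Proximal Augmented Lagrangian Method Has Finite Length on Smooth Convex Programs, with Consequences for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Peng and Sun solve federated learning (FL) problems with convex global and local constraints by a proximal augmented Lagrangian (AL) method with a fixed penalty. They bound its communication cost by $\widetilde{\mathcal O}(\epsilon^{-2})$ rounds. We ask whether any single problem is actually that slow. If the gradients are locally Lipschitz and the regularizer is zero or polyhedral, none is: we prove that the primal-dual iterates have finite length. The KKT residual of the last iterate is $o(1/k)$, against the classical $o(1/\sqrt k)$, and the unmodified algorithm stops after $o(\epsilon^{-1}\log\epsilon^{-1})$ rounds. No constraint qualification, strict complementarity, growth condition or Łojasiewicz inequality is assumed. Lipschitz continuity is the exact threshold on the Hölder scale. For $\nu$-Hölder gradients with $\nu<1$, the length can be infinite, and the sharp rate is $o(k^{-(1+3\nu)/(2+2\nu)})$.

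**Keywords:** proximal method of multipliers, federated learning, last-iterate convergence, finite length, self-contracted sequences

**Mathematics Subject Classification:** 90C25, 90C60, 47H05, 68W15

## 1 Introduction

The proximal AL method of Rockafellar [22] alternates between minimizing a regularized augmented Lagrangian and updating the multipliers. With a fixed penalty, its subproblems stay uniformly well conditioned on bounded sets. This is attractive in FL, where every inner iteration costs a round of communication. The apparent drawback is a slow outer loop, whose residual is known to decay only like $k^{-1/2}$.

### 1.1 The speed of a fixed-penalty method on a fixed problem

He, Peng and Sun [13] use this method for the problem

$$\boxed{\ \min_{w\in\mathbb R^d}\ \sum_{i=1}^n f_i(w)+h(w)\quad\text{s.t.}\quad c_i(w)\le0,\quad 0\le i\le n,\ }\tag{1}$$

in which client $i$ holds $f_i$ and the vector-valued map $c_i$, and a server holds $h$ and $c_0$. Assuming locally Lipschitz gradients, they solve each subproblem in logarithmically many rounds and bound the number of subproblems by $\mathcal O(\epsilon^{-2})$.

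Smoothness enters only the first of these two estimates. The second treats the outer loop as a proximal point method for an arbitrary monotone operator. Over that class it is tight, because of planar rotations [10]. However, the angle of the bad rotation depends on $\epsilon$, and on any fixed rotation the method converges linearly. This leads to our question.

> *Is there one instance of (1) on which the method needs about $\epsilon^{-2}$ outer iterations as $\epsilon\to0$? If not, what is the true exponent, and does smoothness affect it?*

**Assumption 1.** The functions $f_i$ and all components of the $c_i$ are convex and continuously differentiable on $\mathbb R^d$, and $h$ is proper, closed and convex. Problem (1) has a KKT pair.

### 1.2 Our contributions

Let $N(\epsilon)$ be the number of outer iterations at tolerance $\epsilon$.

- **Finite length.** For locally Lipschitz gradients and polyhedral $h$, the primal-dual iterates have finite length, also with the inexact solves of [13] (Theorem 1). Moreover $\int_0^1N(\epsilon)\,d\epsilon<\infty$, so $N(\epsilon)=o(\epsilon^{-1})$. This improves the communication bound of [13] quadratically in $\epsilon$, with no change to the algorithm (Corollary 4).

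- **The exponent for every degree of smoothness.** For locally $\nu$-Hölder gradients, $N(\epsilon)=o(\epsilon^{-(2+2\nu)/(1+3\nu)})$ (Theorem 2). The exponent moves from $1$ to $2$ as $\nu$ decreases from $1$ to $0$.

- **Matching instances.** Neither bound can be improved (Theorems 5 and 6). For each $\nu<1$, a single problem with three variables, two clients and a Slater point exhibits the exponent and has a trajectory of infinite length.

### 1.3 Related work

**Rates for the unmodified method.** Brézis and Lions [5] proved the residual bound $\mathcal O(k^{-1/2})$ for the proximal point method. It improves to $o(k^{-1/2})$ on each instance [8], and Gu and Yang [10] found the exact worst case. To our knowledge, $o(k^{-1/2})$ was the best last-iterate residual bound available under our assumptions. Residual rates of order $1/k$ are known for the proximal minimization of one convex function [5, 11], and for Douglas–Rachford splitting with a smooth term and a restricted step size [9]. See [17] for recent objective bounds for that splitting.

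**Error bounds.** Linear convergence follows from an error bound on the whole operator [19], which already fails for $\min_w w^4$. Without the proximal term, the multipliers follow a proximal point method on the dual function, and dual growth conditions can be used directly [6]. With the proximal term, they no longer do.

**Finite length.** Bounded gradient curves of convex functions on $\mathbb R^d$ have finite length [20], as do all bounded self-contracted curves [7]. This covers many minimization algorithms [3] and is the closest precedent for Theorem 1. Primal-dual trajectories spiral and are not self-contracted. The other standard route to finite length uses a Łojasiewicz inequality [1], which smooth convex functions need not satisfy.

**Modified methods.** Faster rates can be obtained by increasing the penalty [18] or by adding anchoring or momentum [4, 14, 16]. We do not claim that the fixed-penalty method is optimal among all algorithms. We show that on smooth convex programs it already has the $o(1/k)$ residual rate that [4] obtains with momentum.

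## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]_+$ for the positive part. Put $f=\sum_if_i$ and stack all constraints into $c:\mathbb R^d\to\mathbb R^m$, with transposed Jacobian $\nabla c$. From now on, $c_r$ and $\mu_r$ denote scalar entries. For $z=(w,\mu)$, define the Lagrangian $\mathcal L(z)=f(w)+h(w)+\langle\mu,c(w)\rangle$ and the operator

$$\mathcal T(z)=\big(\nabla f(w)+\partial h(w)+\nabla c(w)\mu\big)\times\big(-c(w)+\mathcal N_{\mathbb R^m_+}(\mu)\big),$$

where $\mathcal N$ denotes the normal cone. The zeros of $\mathcal T$ are the KKT pairs. They form a product set, whose second factor $\mathcal M$ is the set of optimal multipliers. We use three known facts.

**(F1) Proximal point method [5, 21, 22].** The operator $\mathcal T$ is maximally monotone, and $\mathcal J=(I+\mathcal T)^{-1}$ is nonexpansive. If $\sum_k\|z^k-\mathcal Jz^{k-1}\|<\infty$, then $z^k$ converges to a KKT pair. If $z^k=\mathcal Jz^{k-1}$ for all $k$, then $\|z^k-z^{k-1}\|$ is nonincreasing and at most $\|z^0-\bar z\|/\sqrt k$ for every KKT pair $\bar z$.

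**(F2) Hoffman's bound [15].** For a nonempty polyhedron $Q=\{x:Ax\le b\}$, there is a constant $C$ with $\operatorname{dist}(x,Q)\le C\|[Ax-b]_+\|$ for all $x$.

**(F3) Self-contracted sequences [7, Theorem 3.3].** Suppose $x_0,\dots,x_M\in\mathbb R^D$ satisfy $\|x_{j+1}-x_{j'}\|\le\|x_j-x_{j'}\|$ whenever $j<j'$. Then $\sum_j\|x_{j+1}-x_j\|\le C_D\operatorname{diam}\{x_0,\dots,x_M\}$, where $C_D$ depends only on $D$.

## 3 Convergence rates of the proximal AL based FL algorithm

This section recalls the algorithm of [13] and states our upper bounds.

**Assumption 2.**
(a) The function $h$ is polyhedral, that is, its epigraph is a polyhedron.
(b) For some $\nu\in(0,1]$, the maps $\nabla f_i$ and $\nabla c_i$ are locally $\nu$-Hölder continuous.

Part (a) covers $h=0$, the $\ell_1$ norm, and indicators of boxes and simplices. Part (b) with $\nu=1$ is the smoothness assumption of [13].

### 3.1 Algorithm description

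Fix $\beta,\bar s>0$ and $z^0\in\operatorname{dom}h\times\mathbb R^m_+$, and let $\tau_k=\bar s/(k+1)^2$. Define

$$\ell_k(w)=f(w)+h(w)+\frac1{2\beta}\Big(\|[\mu^k+\beta c(w)]_+\|^2-\|\mu^k\|^2+\|w-w^k\|^2\Big).$$

An outer iteration finds $z^{k+1}$ with

$$\operatorname{dist}_\infty\big(0,\partial\ell_k(w^{k+1})\big)\le\tau_k,\qquad \mu^{k+1}=[\mu^k+\beta c(w^{k+1})]_+.\tag2$$

In [13], a federated ADMM computes $w^{k+1}$. The algorithm stops when

$$\|w^{k+1}-w^k\|_\infty+\beta\tau_k\le\beta\epsilon_1,\qquad\|\mu^{k+1}-\mu^k\|_\infty\le\beta\epsilon_2.\tag3$$

This certifies stationarity within $\epsilon_1$, and feasibility and complementarity within $\epsilon_2$ [13, Theorem 3].

Below, $\{z^k\}$ is any infinite sequence satisfying (2). We let $N(\epsilon)$ be the number of iterations until (3) first holds with $\epsilon_1=\epsilon_2=\epsilon$. Unequal tolerances need at most $N(\min\{\epsilon_1,\epsilon_2\})$ iterations.

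### 3.2 Complexity analysis

Put

$$\mathrm{res}_k=\|z^k-z^{k-1}\|+\operatorname{dist}(0,\mathcal T(z^k)),\qquad \alpha=\frac12+\frac{\nu}{1+\nu}.$$

Our main result is proved in Appendix B.

**Theorem 1 (finite length).** *Suppose Assumptions 1 and 2 hold with $\nu=1$. Then*

$$\sum_{k\ge1}\mathrm{res}_k<\infty,\qquad \mathrm{res}_k=o(1/k),\qquad \int_0^1N(\epsilon)\,d\epsilon<\infty.$$

Its proof starts from the following rate, established in Appendix A.

**Theorem 2 (rates for Hölder gradients).** *Suppose Assumptions 1 and 2 hold. Then $\mathrm{res}_k=o(k^{-\alpha})$ and $N(\epsilon)=o(\epsilon^{-1/\alpha})$.*

**Remark 3.**

(a) A slow rotation must move the multipliers as much as the primal variables. Smoothness prevents this. The set $\mathcal M$ is a polyhedron however degenerate the constraints are, and Hoffman's bound keeps the multipliers close to it. The primal iterates, sampled once per dyadic block, are then nearly self-contracted.

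(b) These are statements about a fixed instance as $\epsilon\to0$, and their constants involve the geometry of $\mathcal M$. No such bound can depend only on Lipschitz constants and the initial distance. To see this, take $\beta=1$, $\omega=K^{-1/2}$, the problem $\min\{-\omega w:\omega w\le0\}$, and $z^0=(1/2,1)$. The exact iterates follow a rotation as in [10], and the $K$th step has length $\frac\omega2(1+\omega^2)^{-K/2}\ge1/(2\sqrt{eK})$.

### 3.3 Communication overheads

For locally Lipschitz gradients, [13, Appendix C] shows that outer iteration $k$ uses $\mathcal O(\log(k+2))$ ADMM iterations, with a constant independent of $k$. Each takes one round, and the multiplier update takes one more. Summing over $k<N(\epsilon)=o(\epsilon^{-1})$ gives the following.

**Corollary 4 (communication rounds).** *Suppose Assumptions 1 and 2 hold with $\nu=1$, and let $\epsilon=\min\{\epsilon_1,\epsilon_2\}$. Algorithm 1 of [13] stops after $o(\epsilon^{-1}\log\epsilon^{-1})$ communication rounds.*

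## 4 Slow instances

The lower bounds concern exact subproblem solutions, which satisfy (2). Both hold for every $\beta>0$ and are proved in Appendix C. The first is elementary. It shows that the rate in Theorem 1 is the best possible even without constraints.

**Theorem 5 (sharpness for Lipschitz gradients).** *Let $\{b_k\}$ be positive, nonincreasing and summable. There are an unconstrained convex problem on $\mathbb R$, with a Lipschitz gradient and a minimizer, and a starting point, such that $|w^k-w^{k-1}|\ge b_k$ for all $k\ge1$.*

Below Lipschitz smoothness, constraints do slow the method down. In the next theorem, $\nu=0$ means that $\nabla f$ is merely continuous.

**Theorem 6 (sharpness for Hölder gradients).** *Let $\nu\in[0,1)$, let $b_k\to0$ be positive, and fix $z^0\in\mathbb R^3\times\mathbb R^2_+$. There is an instance of (1) satisfying Assumption 1, with $d=3$, $h=0$, and two clients holding one constraint each, such that:*

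*(a) $\nabla f$ is $\nu$-Hölder, $\nabla c$ is Lipschitz, Slater's condition holds, and the multiplier is unique;*

*(b) the exact iterates satisfy $\|z^k-z^{k-1}\|\ge b_kk^{-\alpha}$ for infinitely many $k$.*

**Remark 7.** Exact steps have nonincreasing lengths, so Theorem 6 has three consequences.

(a) With $b_k=1/\log(k+1)$, the trajectory has infinite length, since $\alpha<1$.

(b) Given any $\varphi(\epsilon)=o(\epsilon^{-1/\alpha})$, let $b_k\to0$ so slowly that $\varphi(b_kk^{-\alpha}/(3\beta))\le k$ for large $k$. Then $N(\epsilon)>\varphi(\epsilon)$ for arbitrarily small $\epsilon$.

(c) Moving the objective of the instance with $\nu=0$ into $h$ leaves the iterates unchanged. Hence Assumption 2(a) cannot simply be dropped. For arbitrary closed convex $h$, the exponent $2$ of [13] is sharp on a single instance.

## 5 Concluding remarks

We have determined the asymptotic rate of the fixed-penalty proximal AL method for each Hölder class of convex programs. Local Lipschitz continuity, which [13] uses for the inner solver, also halves the exponent of the outer loop. We do not know the sharp rates for particular nonpolyhedral regularizers, such as the nuclear norm. We also do not know how slow the method can be at all large iterations when $\nu<1$, since Theorem 6 concerns a subsequence.

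# Appendix

Multiplying $f,h,c,\bar s,\epsilon_1,\epsilon_2$ by $\beta$ turns (2) and (3) into the same method with penalty $1$. We therefore take $\beta=1$. The letter $C$ denotes constants that may depend on the problem and on the sequence $\{z^k\}$, but not on any running index.

## A Proof of Theorem 2

By (2), for $k\ge1$ there is $e^k\in\partial\ell_{k-1}(w^k)$ with $\|e^k\|\le Ek^{-2}$, where $E=\sqrt d\,\bar s$. Define

$$g^k=w^{k-1}-w^k+e^k,\qquad s^k=\mu^k-\mu^{k-1},\qquad F^k=(g^k,-s^k),$$

$$\delta_k=\big(\|F^k\|^2+E^2k^{-3}\big)^{1/2}.$$

Differentiating $\ell_{k-1}$ and using the optimality condition of the projection in (2) gives

$$F^k=z^{k-1}-z^k+(e^k,0)\in\mathcal T(z^k).$$

Thus $z^k=\mathcal J(z^{k-1}+(e^k,0))$, and by (F1), $z^k$ converges to a KKT pair $z^*=(w^*,\mu^*)$. The definition of $\delta_k$ also gives

$$\mathrm{res}_k\le3\delta_k,\qquad N(\epsilon)\le\min\{k:3\delta_k\le\epsilon\}.\tag4$$

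Write $L_k=\mathcal L(z^k)$ and $\rho_k=\operatorname{dist}(\mu^k,\mathcal M)$. Let $P$ be the orthogonal projector onto $\operatorname{span}(\mathcal M-\mu^*)$.

### A.1 Basic estimates

The next lemma uses only Assumption 1. Part (c) is a version of the classical fact that a sequence which is Fejér monotone with respect to a set with interior points has finite length [2, Chapter 5].

**Lemma 8.**

*(a) For $k\ge2$, $\|F^k-F^{k-1}\|^2\le2(\delta_{k-1}^2-\delta_k^2)$. In particular, $\delta_k$ is nonincreasing.*

*(b) For each KKT pair $\bar z$, the numbers $\langle F^k,z^k-\bar z\rangle$ are nonnegative and summable. Moreover, $\sum_k\delta_k^2<\infty$ and $\delta_k=o(k^{-1/2})$.*

*(c) $\sum_k\|Ps^k\|<\infty$.*

*(d) For all $k,i\ge1$,*

$$L_k-L_i\le\langle g^k,w^k-w^i\rangle+\langle s^i,\mu^k-\mu^i\rangle.\tag5$$

*Proof.* (a) Let $G=F^k-F^{k-1}$. Monotonicity gives $\langle G,F^k\rangle\le\|G\|\|e^k\|$. Hence

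$$\|F^k\|^2-\|F^{k-1}\|^2+\|G\|^2=2\langle G,F^k\rangle\le\tfrac12\|G\|^2+2E^2k^{-4}.$$

Now use $2k^{-4}\le(k-1)^{-3}-k^{-3}$.

(b) Monotonicity and boundedness of the iterates give

$$0\le2\langle F^k,z^k-\bar z\rangle\le\|z^{k-1}-\bar z\|^2-\|z^k-\bar z\|^2-\|z^k-z^{k-1}\|^2+Ck^{-2}.$$

Summing proves both summability claims. The rate follows because $\delta_k$ is nonincreasing.

(c) For $\bar\mu\in\mathcal M$,

$$\langle s^k,\bar\mu-\mu^*\rangle=\langle F^k,z^k-(w^*,\bar\mu)\rangle-\langle F^k,z^k-z^*\rangle,$$

which is absolutely summable by (b). Finitely many vectors $\bar\mu-\mu^*$ span the range of $P$.

(d) We have $g^k\in\partial_w\mathcal L(z^k)$ and $c(w^i)-s^i\in\mathcal N_{\mathbb R^m_+}(\mu^i)$. Therefore

$$L_k+\langle g^k,w^i-w^k\rangle\le\mathcal L(w^i,\mu^k)\le L_i+\langle s^i,\mu^k-\mu^i\rangle.\qquad\blacksquare$$

### A.2 An error bound for the multipliers

Let $p=1+1/\nu\ge2$. Let $S$ be the set of indices $r$ such that $\mu_r>0$ for some $\mu\in\mathcal M$, and put

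$$u^k=\nabla f(w^k)-\nabla f(w^*)+\sum_{r\in S}\mu^k_r\big(\nabla c_r(w^k)-\nabla c_r(w^*)\big).$$

**Lemma 9.** *For $z,z'$ in a fixed bounded set, $F\in\mathcal T(z)$ and $F'\in\mathcal T(z')$,*

$$\|\nabla f(w)-\nabla f(w')\|^p+\sum_r(\mu_r+\mu_r')\|\nabla c_r(w)-\nabla c_r(w')\|^p\le C\langle F-F',z-z'\rangle.\tag6$$

*Moreover,*

$$\rho_k\le C(\delta_k+\|u^k\|),\qquad\|u^k\|^p\le C\langle F^k,z^k-z^*\rangle,\qquad\sum_k\rho_k^p<\infty.\tag7$$

*Proof.* For $\phi\in\{f,c_1,\dots,c_m\}$, let

$$B_\phi(w,w')=\phi(w)-\phi(w')-\langle\nabla\phi(w'),w-w'\rangle\ge0.$$

Expanding the inner product, and using monotonicity of $\partial h$ and of the normal cone, gives

$$\langle F-F',z-z'\rangle\ge B_f(w,w')+\sum_r\big(\mu_rB_{c_r}(w',w)+\mu'_rB_{c_r}(w,w')\big).$$

Let $\Gamma$ be a Hölder constant of $\nabla\phi$ on a sufficiently large ball. Suppose $G=\nabla\phi(w)-\nabla\phi(w')$ is nonzero, and set $t=(\|G\|/(2\Gamma))^{1/\nu}\le\|w-w'\|$. Then

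$$0\le B_\phi\big(w-tG/\|G\|,\,w'\big)\le B_\phi(w,w')-t\|G\|+\Gamma t^{1+\nu}=B_\phi(w,w')-\tfrac12t\|G\|.$$

Thus $\|G\|^p\le CB_\phi(w,w')$, which proves (6).

The KKT conditions at $w^*$ describe $\mathcal M$ as the polyhedron

$$\mathcal M=\{\mu\ge0:\ \mu_r=0\text{ if }c_r(w^*)<0,\ \ -\nabla f(w^*)-\nabla c(w^*)\mu\in\partial h(w^*)\}.$$

For large $k$, (2) gives $\mu_r^k=0$ whenever $c_r(w^*)<0$. Since $h$ is polyhedral, for large $k$ we also have

$$g^k-\nabla f(w^k)-\nabla c(w^k)\mu^k\in\partial h(w^k)\subseteq\partial h(w^*).$$

Hence (F2) yields

$$\rho_k\le C\Big(\|g^k\|+\|u^k\|+\sum_{r\notin S}\mu_r^k\|\nabla c_r(w^k)-\nabla c_r(w^*)\|\Big).$$

For $r\notin S$ we have $\mu_r^k\le\rho_k$. The last sum is therefore $o(1)\rho_k$ and can be absorbed into the left side. This proves the first part of (7) for large $k$. Enlarging $C$ covers all $k$, because $\delta_k>0$.

The second part follows from (6) with $(z',F')=(z^*,0)$, since $\mu^k$ is bounded. The third follows from the first two and Lemma 8(b). ∎

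### A.3 A recursion over dyadic blocks

For $j\ge0$, let $I_j=\{2^j,\dots,2^{j+1}\}$, and define

$$a_j=2^j\delta_{2^j},\qquad\Delta_j=\operatorname{diam}\{z^k:k\in I_j\},$$

$$\pi_j=\sum_{k\in I_j}\|Ps^k\|,\qquad R_j=\Big(\sum_{k\in I_j}\rho_k^2\Big)^{1/2}.$$

We already know that $\Delta_j\to0$ and $\sum_j\pi_j<\infty$. The summation by parts in the next proof is a discrete form of the inequality $\|\phi'\|_2^2\le\|\phi\|_2\|\phi''\|_2$ [12].

**Lemma 10.** *For all $j\ge0$,*

$$a_{j+1}\le\tfrac12a_j+C\big(\Delta_j+\pi_j+R_j+2^{-j/2}\big).\tag8$$

*Proof.* Let $K=2^j$. All sums in this proof run over $K<k\le2K$. Taking $i=k-1$ in (5) and using $w^k-w^{k-1}=e^k-g^k$ gives

$$\|g^k\|^2\le2(L_{k-1}-L_k)+\|e^k\|^2+\|s^{k-1}\|^2+\|s^k\|^2.$$

Add $\|s^k\|^2+E^2k^{-3}$ to both sides and sum:

$$K\delta_{2K}^2\le2(L_K-L_{2K})+3\sum\|s^k\|^2+\delta_K^2+CK^{-2}.$$

The last two terms total at most $C\delta_KK^{-1/2}$, since $EK^{-3/2}\le\delta_K\le CK^{-1/2}$. By (5), $L_K-L_{2K}\le2\delta_K\Delta_j$. Also $\sum\|Ps^k\|^2\le\delta_K\pi_j$.

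For the remaining part of $s^k$, let $\xi^k=(I-P)(\mu^k-\mu^*)$, so that $\|\xi^k\|\le\rho_k$. Then

$$\begin{aligned}\sum\|(I-P)s^k\|^2&=\sum\langle s^k,\xi^k-\xi^{k-1}\rangle\\&=\langle s^{2K},\xi^{2K}\rangle-\langle s^K,\xi^K\rangle-\sum\langle s^k-s^{k-1},\xi^{k-1}\rangle\le4\delta_KR_j.\end{aligned}$$

Here we used Cauchy–Schwarz and the bound $\sum\|s^k-s^{k-1}\|^2\le2\delta_K^2$ from Lemma 8(a).

Collecting terms and multiplying by $4K$ gives $a_{j+1}^2\le Ca_j(\Delta_j+\pi_j+R_j+2^{-j/2})$. The arithmetic–geometric mean inequality yields (8). ∎

*Proof of Theorem 2.* Let $\lambda=2^{1/2-1/p}\ge1$. Hölder's inequality and (7) give

$$R_j\le(2^j+1)^{1/2-1/p}\Big(\sum_{k\in I_j}\rho_k^p\Big)^{1/p}=o(\lambda^j).$$

By (8), $a_{j+1}/\lambda^{j+1}\le\frac12a_j/\lambda^j+o(1)$, so $a_j=o(\lambda^j)$. As $\delta_k$ is nonincreasing, $\delta_k=o(k^{-1/2-1/p})=o(k^{-\alpha})$. Both claims now follow from (4). ∎

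## B Proof of Theorem 1

Now $\nu=1$ and $p=2$, so Appendix A gives $a_j\to0$. We must show that $A_M=\sum_{j\le M}a_j$ is bounded. We do this by bounding the sums of $\Delta_j$ and $R_j$ by powers of $A_M$ smaller than one.

We twice use the following consequence of exchanging sums. For a bounded nonnegative sequence $\{x_i\}$,

$$\sum_{j\le M}\ \sum_{i\ge j}2^{(j-i)/2}x_i\le C\sum_{i\le M}x_i+C\sup_ix_i.\tag9$$

### B.1 The diameters of the blocks

**Lemma 11.** *For all $M\ge0$, $\sum_{j\le M}\Delta_j\le C(1+A_M^{1/2})$.*

*Proof.* Let $t_j=\operatorname{diam}\{\mu^k:k\in I_j\}$. By (7), $\rho_k^2\le C\delta_k\le C/k$. Splitting $\mu^k$ along $P$ and $I-P$ gives $t_j\le\pi_j+C2^{-j/2}$, so $\sum_jt_j<\infty$. Put

$$q_j=a_j(t_j+t_{j+1})+2^{-j}.$$

From (5) and the definition of $g^k$, for all $k,i\ge1$,

$$\tfrac12\|w^k-w^i\|^2-\tfrac12\|w^{k-1}-w^i\|^2\le L_i-L_k+\delta_i\|\mu^k-\mu^i\|+Ck^{-2}.\tag{10}$$

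Choose $k_j\in I_j$ minimizing $L_k$ over $I_j$. Write $\Lambda_j=L_{k_j}$ and $y_j=w^{k_j}$.

*Step 1: the values $\Lambda_j$ are almost nonincreasing.* We use an earlier iterate as the comparison point, as in last-iterate analyses such as [23]. Take $i=k_j$ in (10) and sum over $k_j<k\le2^{j+2}$. The left side sums to a nonnegative number.

For $k\le2^{j+1}$ we have $L_i-L_k\le0$. For each of the other $2^{j+1}$ indices we have $L_i-L_k\le\Lambda_j-\Lambda_{j+1}$. The remaining terms total at most $Cq_j$. Therefore

$$\Lambda_{j+1}-\Lambda_j\le C2^{-j}q_j.\tag{11}$$

*Step 2: the iterates almost approach every later $y_{j'}$.* Let $k_j<k\le k_{j+1}$ and $j'>j$. By (11),

$$L_{k_{j'}}-L_k\le\Lambda_{j'}-\min\{\Lambda_j,\Lambda_{j+1}\}\le C\sum_{i\ge j}2^{-i}q_i.$$

Since $\delta_{k_{j'}}\le2^{-i}a_i$ for $i\le j'$, we also have

$$\delta_{k_{j'}}\|\mu^k-\mu^{k_{j'}}\|\le\sum_{i=j}^{j'}2^{-i}a_it_i\le\sum_{i\ge j}2^{-i}q_i.$$

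Finally, $k^{-2}\le2^{-j}q_j$. Sum (10), with comparison index $k_{j'}$, over at most $3\cdot2^j$ consecutive steps. For $k_j\le k\le k_{j+1}$ and $j'>j$, this gives

$$\|w^k-y_{j'}\|^2\le\|y_j-y_{j'}\|^2+\varepsilon_j^2,\qquad\varepsilon_j:=C\sum_{i\ge j}2^{(j-i)/2}\sqrt{q_i}.\tag{12}$$

By (9), Cauchy–Schwarz and the summability of $t_j$,

$$\sum_{j\le M}\varepsilon_j\le C(1+A_M^{1/2}).$$

*Step 3: one extra coordinate absorbs the errors.* Define $\tilde y_j=(y_j,\sum_{i<j}\varepsilon_i)\in\mathbb R^{d+1}$. For $j<j'$, passing from $\tilde y_j$ to $\tilde y_{j+1}$ reduces the squared distance to $\tilde y_{j'}$ in the last coordinate by at least $\varepsilon_j^2$. Taking $k=k_{j+1}$ in (12), we conclude that

$$\|\tilde y_{j+1}-\tilde y_{j'}\|\le\|\tilde y_j-\tilde y_{j'}\|.$$

The points $y_j$ are bounded, so (F3) applied to $\tilde y_0,\dots,\tilde y_{M+1}$ gives

$$\sum_{j\le M}\|y_{j+1}-y_j\|\le C\Big(1+\sum_{j\le M}\varepsilon_j\Big)\le C(1+A_M^{1/2}).$$

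By (12) with $j'=j+1$, the set $\{w^k:k_j\le k\le k_{j+1}\}$ has diameter at most $D_j:=2(\|y_{j+1}-y_j\|+\varepsilon_j)$. For $j\ge1$, the block $I_j$ lies between $k_{j-1}$ and $k_{j+1}$. Hence $\Delta_j\le t_j+D_{j-1}+D_j$, and summing proves the lemma. ∎

### B.2 The distances to the multiplier set

**Lemma 12.** *For all $M\ge0$, $\sum_{j\le M}R_j\le C(1+A_M^{3/4})$.*

*Proof.* For $k,k'\in I_i$, write

$$\begin{aligned}u^k-u^{k'}={}&\nabla f(w^k)-\nabla f(w^{k'})+\sum_{r\in S}\mu_r^k\big(\nabla c_r(w^k)-\nabla c_r(w^{k'})\big)\\&+\sum_{r\in S}(\mu^k_r-\mu_r^{k'})\big(\nabla c_r(w^{k'})-\nabla c_r(w^*)\big).\end{aligned}$$

By (6), the first line has norm at most $C(\delta_{2^i}\Delta_i)^{1/2}$.

Since $\mathcal M$ is convex, some $\mu^\circ\in\mathcal M$ is positive on all of $S$. Applying (6) to $z^{k'}$ and $(w^*,\mu^\circ)$ gives $\|\nabla c_r(w^{k'})-\nabla c_r(w^*)\|^2\le C\delta_{2^i}$ for $r\in S$. So the second line has norm at most $C\Delta_i\delta_{2^i}^{1/2}$. As $\Delta_i$ is bounded,

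$$\|u^k-u^{k'}\|\le C2^{-i/2}\sqrt{a_i\Delta_i}.$$

Because $u^k\to0$, we can bound $\|u^k\|$ for $k\in I_j$ by adding these estimates over all blocks $i\ge j$. With (7), this gives

$$R_j\le C2^{j/2}\max_{k\in I_j}\rho_k\le C2^{-j/2}+C\sum_{i\ge j}2^{(j-i)/2}\sqrt{a_i\Delta_i}.$$

Now (9), Cauchy–Schwarz and Lemma 11 yield

$$\sum_{j\le M}R_j\le C+CA_M^{1/2}\Big(\sum_{i\le M}\Delta_i\Big)^{1/2}\le C(1+A_M^{3/4}).\qquad\blacksquare$$

*Proof of Theorem 1.* Sum (8) over $j\le M$ and apply Lemmas 11 and 12:

$$A_M\le A_{M+1}\le\tfrac12A_M+C(1+A_M^{3/4}).$$

Hence $A_M$ is bounded, and $\sum_k\delta_k\le\sum_ja_j<\infty$. By (4), $\sum_k\mathrm{res}_k<\infty$. Also $N(\epsilon)\le1+\#\{k:3\delta_k>\epsilon\}$, so $\int_0^1N(\epsilon)\,d\epsilon\le1+3\sum_k\delta_k$. The rate $o(1/k)$ is Theorem 2 with $\nu=1$. ∎

## C Proofs of the results in Section 4

Notation introduced in this appendix is independent of Appendices A and B.

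### C.1 Proof of Theorem 5

Replace $b_k$ by $\max_{i\le k}2^{i-k}b_i$. The new sequence dominates the old one, is nonincreasing and summable, and satisfies $b_{k+1}\ge b_k/2$.

Set $w^k=\sum_{i>k}b_i$. Define $f'(w^k)=b_k$ for $k\ge1$ and interpolate linearly, with $f'=0$ on $(-\infty,0]$ and $f'=b_1$ on $[w^1,\infty)$. The slopes $(b_k-b_{k+1})/b_{k+1}$ lie in $[0,1]$. So $f$ is convex, has a $1$-Lipschitz derivative, and is minimized at $0$. Since $w^{k-1}-w^k=f'(w^k)$, these are the exact iterates. ∎

### C.2 Inserting one slow phase

Write $w=(x,v,y)$. A *triple* $\Theta=(f,D_+,D_-)$ consists of nonnegative convex $C^1$ functions $f(x,v,y)$ and $D_\pm(x,v)$. It defines the problem

$$\min f(w)\quad\text{s.t.}\quad c_\pm(w):=y+D_\pm(x,v)\le0,$$

which satisfies Slater's condition. Put

$$[\phi]_\nu=\sup_{w\ne w'}\frac{\|\nabla\phi(w)-\nabla\phi(w')\|}{\|w-w'\|^\nu}.$$

The *size* of $\Theta$ is $[f]_\nu+[D_+]_1+[D_-]_1$. A *flat ball* is a closed ball of positive radius, centered on the plane $y=0$, on which all three functions vanish.

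If all three functions vanish at a point of that plane, then the point is optimal and $\nabla f=0$ there. Stationarity in $y$ reads $\mu_++\mu_-=0$, so $\mathcal M=\{0\}$.

We need two consequences of nonexpansiveness. First, if $F\in\mathcal T(z)$, then $z=\mathcal J(z+F)$. Exact iterates therefore satisfy

$$\|z^k-z\|\le\|z^{k-1}-z\|+\|F\|.\tag{13}$$

Second, adding a triple changes $\mathcal T$ by a single-valued map $G$. The new resolvent satisfies $\mathcal Jz=\mathcal J'(z+G(\mathcal Jz))$. So the new iterates $\tilde z^k$, from the same starting point, obey

$$\|\tilde z^k-z^k\|\le\sum_{i=1}^k\|G(z^i)\|.\tag{14}$$

**Lemma 13.** *Let $\nu\in[0,1)$, and let $b_K\to0$ with $b_K\ge1/\log(K+1)$. Fix $z^0$, $\eta>0$, and a triple $\Theta$ with a flat ball $\mathcal B$. For every sufficiently large $K$, there is a triple $\Theta'$ of size at most $10\eta$ such that $\Theta+\Theta'$ has a flat ball inside $\mathcal B$, and its exact iterates satisfy*

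$$\|z^K-z^{K-1}\|>b_KK^{-\alpha}/10.$$

The idea is to make the iterates drift for $K$ steps along the edge where two almost parallel constraints meet. Meanwhile, the coordinate $v$ and the difference of the multipliers rotate slowly.

*Proof.* Let $H_\xi(t)=\int_0^t\min\{1,[r]_+/\xi\}\,dr$. This convex function vanishes for $t\le0$, equals $t-\xi/2$ for $t\ge\xi$, and satisfies $[H_\xi]_{\nu'}\le\xi^{-\nu'}$ for every $\nu'\in[0,1]$. We freely translate and reflect the coordinates $x$ and $v$.

*Step 1: move the iterates into the flat ball.* Let $\mathcal B$ have center $0$ and radius $40a$. Add to $f$ the function

$$B(w)=\eta\big(H_1(|x|-24a)+H_1(|v|-2a)+H_1(-y-a/10)\big),$$

which has $[B]_\nu\le4\eta$. The optimal value remains zero. Hence the iterates converge to a point $z_\infty=(x_\infty,v_\infty,y_\infty,0,0)$ with $|x_\infty|\le24a$, $|v_\infty|\le2a$ and $-a/10\le y_\infty\le0$. Fix $T_0$ with

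$$\|z^{T_0}-z_\infty\|<a/10.\tag{15}$$

Reflect so that $x_\infty,v_\infty\ge0$, and then move the origin to $(x_\infty-12a,-a,0)$. In the new coordinates:

- $x_\infty=12a$ and $a\le v_\infty\le3a$;
- $\mathcal B$ contains the ball of radius $20a$ about the origin;
- $B=B_1(x)+B_2(v)+B_3(y)$, where $B_1=0$ on $[-12a,12a]$, $B_2=0$ on $[-a,3a]$, and $B_3$ is nonincreasing and vanishes on $[-a/10,\infty)$.

*Step 2: define the perturbation.* Set

$$\omega=K^{-1/2},\quad\gamma=b_KK^{-\nu/(1+\nu)},\quad\kappa=\frac a{K\gamma},\quad\xi=\frac\omega\eta,\quad\zeta=3a\kappa.$$

All five tend to zero as $K\to\infty$. So do $\omega/\gamma$ and $\kappa/\omega$, because $\nu<1$. Every assertion below is for sufficiently large $K$. Define

$$\chi(w)=y+\omega(x-\xi/2),\qquad\psi(w)=\kappa(x-3a)-\chi(w),$$

$$\Theta'=\big(B+\gamma H_\zeta(\psi),\ \ \omega H_\xi(x+v),\ \ \omega H_\xi(x-v)\big).$$

Each constraint term contributes at most $2\eta$ to the size. Also

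$$[\gamma H_\zeta(\psi)]_\nu\le2\gamma\zeta^{-\nu}=2b_K^{1+\nu}(3a^2)^{-\nu}\to0.$$

So the size of $\Theta'$ is at most $10\eta$. At $w^\circ=(-\xi,0,0)$ we have

$$\psi(w^\circ)\le\frac{3}{2\eta K}-\frac{3a^2}{K\gamma}<0.$$

Thus $\Theta+\Theta'$ has a flat ball about $w^\circ$ inside $\mathcal B$.

From now on, $z^k$ denotes the iterates for $\Theta+\Theta'$. The terms added in this step change $\mathcal T$ by $o(1)$ on bounded sets. By (14), inequality (15) still holds.

*Step 3: locate the iterates.* On the box $U=\{|x-12a|\le5a,\ |v|\le5a,\ |y|\le6a\}$, the triple $\Theta$ vanishes and

$$c_\pm=\chi\pm\omega v,\qquad\psi\ge\zeta+a\kappa-\chi.\tag{16}$$

Consider the two points

$$\bar z=\big(12a,\ 0,\ -\omega(12a-\xi/2),\ \gamma/2,\ \gamma/2\big),$$

$$\hat z=\big(12a,\ v_\infty,\ -\omega(12a+v_\infty-\xi/2),\ \gamma,\ 0\big).$$

At both points $\psi\ge\zeta$ and $\nabla B=0$, so the objective has gradient $\gamma(\kappa-\omega,0,-1)$. Both constraints are active at $\bar z$, whereas $c_+=0>c_-$ at $\hat z$. Hence

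$$(\gamma\kappa,0,0,0,0)\in\mathcal T(\bar z),\qquad(\gamma\kappa,\gamma\omega,0,0,0)\in\mathcal T(\hat z).$$

By (15), $\|z^{T_0}-\bar z\|\le4a$. Since $K\gamma\kappa=a$, (13) gives $\|z^k-\bar z\|\le5a$, and thus $w^k\in U$, for $T_0\le k\le K$.

Let $R>0$ bound $\|z^0-(w^\circ,0)\|$ independently of $K$, and put $T=\lceil4R^2/\gamma^2\rceil$. Then $T>T_0$ and $T=o(K)$. By (F1),

$$\|z^k-z^{k-1}\|\le\gamma/2\qquad\text{for }k\ge T.\tag{17}$$

Moreover, $\|z^{T_0}-\hat z\|\le a/5+o(1)$ and $T\gamma(\kappa+\omega)=\mathcal O(\omega/\gamma)\to0$. Applying (13) at $\hat z$ gives

$$v_T\ge a/2.\tag{18}$$

*Step 4: the sum of the multipliers reaches $\gamma/2$ and stays there.* Write $\sigma_k=\mu_+^k+\mu_-^k$ and $\lambda_k=\mu_+^k-\mu_-^k$. The multiplier update reads

$$\mu_\pm^k=\mu_\pm^{k-1}+c_\pm(w^k)+\theta_k^\pm,\qquad\theta^\pm_k\ge0,\quad\theta_k^\pm\mu_\pm^k=0.$$

For $T\le k\le K$, the iteration therefore satisfies

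$$\begin{aligned}v_{k-1}&=v_k+\omega\lambda_k+B_2'(v_k),\\ \lambda_{k-1}&=\lambda_k-2\omega v_k-\theta_k^++\theta_k^-,\\ y_k-y_{k-1}&=\gamma H_\zeta'(\psi(w^k))-B_3'(y_k)-\sigma_k,\\ \sigma_k-\sigma_{k-1}&=2\chi(w^k)+\theta_k^++\theta_k^-.\end{aligned}\tag{19}$$

Suppose $\sigma_k<\gamma/2$. The third equation, (17) and $B_3'\le0$ force $H_\zeta'(\psi(w^k))<1$, that is, $\psi(w^k)<\zeta$. By (16), $\chi(w^k)>a\kappa$, and so

$$\sigma_k-\sigma_{k-1}\ge2a\kappa+\theta_k^++\theta_k^-.$$

In particular, $\sigma_{k-1}<\gamma/2$ as well. The indices $k\in[T,K]$ with $\sigma_k<\gamma/2$ thus form an initial interval $[T,T_1)$, possibly empty. Summing the last inequality over this interval gives

$$T_1-T\le\frac{K\gamma^2}{4a^2}=o(K),\qquad\sum_{T\le k<T_1}(\theta_k^++\theta_k^-)\le\frac\gamma2.\tag{20}$$

Hence $T_1\le K$, and $\sigma_k\ge\gamma/2$ for $T_1\le k\le K$.

*Step 5: run the rotation backwards.* Suppose, for a contradiction, that $\|z^K-z^{K-1}\|\le\omega\gamma/10$. Then $|\lambda_K-\lambda_{K-1}|\le\omega\gamma/5$.

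If $\mu_-^K=0$, then $\lambda_K\ge\gamma/2$ and $\theta_K^+=0$. The second equation of (19) gives $v_K\ge-\gamma/10$, so $B_2'(v_K)\ge0$. The first equation then gives $v_{K-1}-v_K\ge\omega\gamma/2$, which is impossible. The case $\mu_+^K=0$ is excluded in the same way, with signs reversed.

Thus $\theta_K^\pm=0$. The same two equations give $|v_K|\le\gamma/10$ and then $|\lambda_K|\le\gamma/10$.

Let $E_k=(2v_k^2+\lambda_k^2)^{1/2}$, so that $E_K\le\sqrt3\,\gamma/10$. We have the identity

$$2(v+\omega\lambda)^2+(\lambda-2\omega v)^2=(1+2\omega^2)(2v^2+\lambda^2).$$

So whenever $T\le k\le K$ and $|v_k|\le a$, (19) implies

$$E_{k-1}\le(1+2/K)^{1/2}E_k+\theta_k^++\theta_k^-.\tag{21}$$

If $k\ge T_1$ and $E_k<\gamma/2$, then $|\lambda_k|<\sigma_k$. Both multipliers are then positive, and $\theta_k^\pm=0$. Since $(1+2/K)^{K/2}\le e$ and $e\sqrt3/10<1/2$, backward induction gives $E_k<\gamma/2$ for $T_1-1\le k\le K$.

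Continuing backwards with (20) and (21) gives $E_k\le e(\gamma/2+\gamma/2)<3\gamma$ down to $k=T$. This bound also maintains the condition $|v_k|\le a$ along the way. Hence $|v_T|<3\gamma$, contradicting (18).

Since $\omega\gamma=b_KK^{-\alpha}$, the lemma follows. ∎

### C.3 Proof of Theorem 6

Apply Lemma 13 repeatedly, with the sequence $\max\{10b_k,1/\log(k+1)\}$, starting from the zero triple and the unit ball. This produces triples $\Theta_1',\Theta_2',\dots$, nested flat balls, and times $K_1<K_2<\cdots$. The iterates of $\Theta_1'+\dots+\Theta_i'$ satisfy

$$\|z^{K_i}-z^{K_i-1}\|>b_{K_i}K_i^{-\alpha}.\tag{22}$$

Consider any triple that vanishes at a point of the unit ball. Its gradients vanish there too, so on each bounded set its values and gradients are at most a constant times its size. By (14), there is therefore $\eta_i>0$ such that adding any such triple of size at most $\eta_i$ preserves (22). At stage $j$, we require the size of $\Theta_j'$ to be at most $2^{-j}\min\{1,\eta_1,\dots,\eta_{j-1}\}$.

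By compactness, the nested flat balls share a point of the plane $y=0$, and every $\Theta_j'$ vanishes there. The series $\sum_j\Theta_j'$ thus converges locally uniformly, together with its gradients, to a triple of size at most $1$ that vanishes at this point.

This triple defines a problem with a Slater point, a KKT pair, and $\mathcal M=\{0\}$. Its tail after stage $i$ has size at most $\eta_i$, so (22) holds for every $i$. Give each client the objective $f/2$ and one of the constraints $c_\pm$, and leave the server with no constraint. ∎
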